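\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Optimal Randomized Complexity of Bilevel Optimization\\ with Convex and Weakly Convex Outer Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The outer-level loss of a bilevel problem is often convex but has no bounded gradient. For a convex objective and inner condition number $\kappa$, the method AccBiO of Ji and Liang then guarantees accuracy $\epsilon$ after $\widetilde O(\kappa^{5/2}\epsilon^{-3/4})$ gradients and Hessian-vector products. Known lower bounds grow as $\kappa^{3/2}$. We show that the optimal complexity is $\widetilde\Theta(\kappa^{9/4}\epsilon^{-1/2})$. For a $\mu_x$-strongly-convex objective with constant initial gap it is $\widetilde\Theta(\kappa^{9/4}\mu_x^{-5/8})$. Both rates follow from one formula, which is tight up to logarithms in the condition numbers, the initial distance, the Lipschitz constant of the inner Hessian, the outer gradient at the solution and the weak convexity of the outer loss. The lower bounds hold for all randomized algorithms with unrestricted queries, and a deterministic method attains them. The formula also shows that acceleration is impossible from a distant initial point, even when the outer loss is convex and its gradient vanishes at the solution.
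\end{abstract}

\noindent\textbf{Keywords:} bilevel optimization, randomized lower bounds, convex losses, acceleration, oracle complexity.

\section{Introduction}
Bilevel programs go back to Bracken and McGill \cite{BM} and are now a standard model for hyperparameter tuning and meta-learning \cite{Fra}. We study the unconstrained problem
\begin{equation}\label{eq:obj}
\min_{x\in\R^{d_x}}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\R^{d_y}}g(x,y),
\end{equation}
where $g(x,\cdot)$ is strongly convex with condition number $\kappa$, and $\Phi$ is convex or $\mu_x$-strongly-convex.

Unless $g$ is quadratic, the smoothness of $\Phi$ depends on the size of $\nabla_yf$. Ghadimi and Wang \cite{GW} assumed that this gradient is bounded, which excludes the squared loss. Ji and Liang \cite{JL} removed the assumption with their method AccBiO and proved the first lower bounds. They noted that their lower bounds use a quadratic $g$, and asked for hard instances whose Hessians vary. Chen, Ji and Zhang \cite{CJZ} later settled the quadratic case for deterministic algorithms and left the general case open.

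The analysis of AccBiO lets $\nabla_yf$ grow as fast as smoothness permits. In hyperparameter tuning, however, $f$ is typically a convex function of $y$. This suggests two questions.
\begin{enumerate}
\item \emph{Does convexity of the outer loss reduce the complexity when its gradient is unbounded, and by how much?}
\item \emph{How far can AccBiO be improved by arbitrary algorithms, including randomized ones?}
\end{enumerate}
We answer both up to logarithmic factors. Table~\ref{tab} lists the main special cases.

\begin{table}[t]
\centering\small
\caption{Oracle complexity up to logarithms, in the notation of Section~\ref{sec:pre}. We take $\rho$ and the bound on $\Phi(0)-\Phi^*$ to be constants, and $G=\Theta(1)$ except in the last row. In the last column $B=\Theta(1)$. The convex bound of \cite{CJZ} is stated for the gradient norm.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.3}
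\begin{tabular}{|l|c|c|}\hline
&Strongly convex $\Phi$&Convex $\Phi$\\\hline
Upper bound, AccBiO \cite{JL}&$\kappa^{5/2}\mu_x^{-3/4}$&$\kappa^{5/2}\epsilon^{-3/4}$\\
Lower bound, deterministic \cite{CJZ}&$\kappa^{3/2}\mu_x^{-1/2}$&$\kappa^{3/2}\epsilon^{-1/2}$\\\hline
\multicolumn{3}{|c|}{This paper: matching upper and randomized lower bounds}\\\hline
Convex $f$&$\kappa^{9/4}\mu_x^{-5/8}$&$\kappa^{9/4}\epsilon^{-1/2}$\\
$\gamma$-weakly convex $f$&$\kappa^{9/4}\mu_x^{-5/8}+\gamma^{1/4}\kappa^{5/2}\mu_x^{-3/4}$&$(\kappa^{9/4}+\gamma^{1/4}\kappa^{5/2})\epsilon^{-1/2}$\\
Convex $f$ with $G=0$&$\kappa^{2}\mu_x^{-1/2}$&$\kappa^{3/2}\epsilon^{-1/2}+\kappa^2\epsilon^{-1/4}$\\\hline
\end{tabular}
\end{table}

\subsection{Summary of Contributions}
Let $\rho$ be the Lipschitz constant of the inner second derivatives, $G$ a bound on $\|\nabla_yf\|$ at the solution, and $\gamma\in[0,1]$ the weak convexity parameter of $f$. Define
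\begin{equation}\label{eq:T}
\cT(\mu,r)=\min\Big\{\frac{\kappa^2}{\mu}+\frac{\kappa^2G^2}{\mu^2r^2},\ \sqrt{\frac{\kappa^2+\rho\kappa^3U}{\mu}}\Big\},\qquad
U=G+\sqrt{\mu r^2+\kappa Gr+\gamma\kappa^2r^2}.
\end{equation}
\begin{itemize}
\item Starting at distance $r$, every randomized algorithm needs $\Omega(\sqrt\kappa\,\cT(\mu,r))$ queries to reach accuracy $\mu r^2/20$. This bound loses no logarithm, and the hard $f$ depends on $y$ only.
\item A deterministic method, LevelBiO, matches the bound up to logarithms. It keeps its accelerated iterates in sublevel sets of $\Phi$, where convexity of $f$ limits the growth of $\nabla_yf$.
\item For convex $f$, the guarantee of AccBiO can therefore be improved in both $\kappa$ and $\mu_x$. For arbitrary smooth $f$, its rate $\kappa^{5/2}\mu_x^{-3/4}$ cannot be improved even by randomization. For a distant start and $G=0$, the optimal rate is the unaccelerated $\kappa^{5/2}/\mu_x$.
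\end{itemize}

\subsection{Related Works}
The closest results are those of \cite{JL,CJZ}. We use the idea of nesting inner chains of length $\sqrt\kappa$ inside an outer chain, which was introduced for minimax problems in \cite{LTZJ} and adapted to bilevel problems in \cite{CJZ}. Recent lower bounds for stochastic bilevel optimization \cite{GWY,PY} concern nonconvex $\Phi$ and noisy oracles, and do not apply here.

Our hard objective starts from the maximum function of Nemirovski and Yudin \cite{NY}. It is smoothed in the spirit of \cite{GN} and capped by a radial function as in \cite{DG}. Flat regions that defeat randomized queries appear in \cite{WS}. Lemma~\ref{lem:rot} adapts the block Krylov reduction of \cite{Che} to nonquadratic functions. Lemma~\ref{lem:emb} combines a Whitney-type decomposition \cite{Whi} with Lieberman's regularized distance \cite{Lie}. Its new feature is that the resulting inner function gives no additional coordinate away.

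On the algorithmic side, the unaccelerated analysis follows \cite{GTD}, which studies convex functions with a quadratic upper bound. The accelerated step is that of \cite{AT}, with gradient errors treated as in \cite{dA}. Controlling a nonuniform smoothness constant by induction along the trajectory appears in \cite{JL,LQ}.

\section{Preliminaries on Bilevel Optimization}\label{sec:pre}
\subsection{Bilevel Problem Class}
We use the assumptions of \cite{JL}, with $f$ and $g$ scaled so that the first-order constants are at most one.
\begin{assum}\label{as}
The function $g$ is twice continuously differentiable and $g(x,\cdot)$ is $1/\kappa$-strongly-convex. As functions of $(x,y)$, the gradients $\nabla f$ and $\nabla_yg$ are $1$-Lipschitz, and $\nabla_x\nabla_yg$ and $\nabla_y^2g$ are $\rho$-Lipschitz.
\end{assum}
\begin{definition}
Let $\rho,G\ge0$, $B>0$ and $\gamma\in[0,1]$. The class $\mathcal F_{csc}$ contains the pairs $(f,g)$ satisfying Assumption~\ref{as} such that $f+\frac\gamma2\|(x,y)\|^2$ and $\Phi$ are convex, $\|y^*(0)\|\le\kappa B$, and $\Phi$ has a minimizer $x^*$ with
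\[
\|x^*\|\le B,\qquad\|\nabla_yf(x^*,y^*(x^*))\|\le G.
\]
The class $\mathcal F_{scsc}$ also requires $\Phi$ to be $\mu_x$-strongly-convex. We write $\Phi^*=\Phi(x^*)$.
\end{definition}
Convex losses have $\gamma=0$. The choice $\gamma=1$ imposes nothing beyond smoothness and gives the setting of \cite{JL}. The condition on $y^*(0)$ enters the upper bounds only through a logarithm.

\subsection{Algorithm Class and Complexity Measure}
A query $(x,y,y')$ returns the values and gradients of $f$ and $g$ at $(x,y)$, together with $\nabla_x\nabla_yg(x,y)y'$ and $\nabla_y^2g(x,y)y'$. An algorithm knows the class parameters. Its queries and its output $\hat x$ are arbitrary measurable functions of earlier answers and a random seed. This covers the hypergradient-based methods of \cite{JL} as well as penalty methods.

The complexity $\mathcal C(\mathcal F,\epsilon)$ is the least number of queries that suffices, in every dimension, to obtain $\Phi(\hat x)-\Phi^*\le\epsilon$ with probability at least $1/2$ on every instance in $\mathcal F$. The letters $c,C$ and the symbol $\asymp$ refer to absolute constants. Tildes hide logarithms of the class parameters and of $1/\epsilon$.

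\section{Lower Bounds for Bilevel Optimization}
\subsection{Strongly-Convex-Strongly-Convex Bilevel Optimization}
\begin{theorem}\label{thm:low}
There are absolute constants $\kappa_0,c_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $0<\mu\le1$, $r>0$, $\rho,G\ge0$ and $\gamma\in[0,1]$. In suitable dimensions, for every randomized algorithm with at most $c_0\sqrt\kappa\,\cT(\mu,r)$ queries, there is an instance in $\mathcal F_{scsc}$ with $\mu_x=\mu$ and $B=r$ on which
\[
\Pr\big[\Phi(\hat x)-\Phi^*>\mu r^2/20\big]\ge3/4.
\]
In this instance $f$ does not depend on $x$, and $\Phi(0)-\Phi^*\le\mu r^2/2$.
\end{theorem}

\subsection*{Proof Sketch of Theorem~\ref{thm:low}}
Appendix~\ref{app:low} gives the full proof in the following six steps.

\step{Steps 1 and 2 (rotations and the inner chain).} We split the variables into long blocks and rotate each block independently. A quadratic chain produces two copies of a multiple of $x$ of order $\kappa x$. Information needs about $\sqrt\kappa$ queries to pass from one copy to the other.

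\step{Step 3 (nonlinear inner solutions).} We make additional inner variables equal to prescribed nonlinear functions of the two copies. Since the Hessian of $g$ must be Lipschitz, $g$ uses smoothed versions of these functions away from $y^*(x)$. Ordinary smoothing would reveal all coordinates at once, so we threshold small coordinates at every scale.

\step{Step 4 (the hard objective).} We smooth a maximum of about $\cT$ affine functions. The smoothing radius grows along the last coordinate to be discovered. The objective is thus highly curved where the algorithm searches and mildly curved near its minimizer.

\step{Step 5 (the outer loss).} To produce this curvature, $f$ needs a slope of order $U$ in one inner variable. For convex $f$ this raises the loss by about $U^2$. We cancel the increase with another variable, which has slope of order $G$ and travels a distance of order $\kappa r$. This gives $U^2\approx\kappa Gr$ and the exponent $9/4$. Weak convexity cancels a further $\gamma\kappa^2r^2$.

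\step{Step 6 (the iterate subspaces).} Each outer coordinate requires one pass through the inner chain, so the two lengths multiply.

\subsection{Convex-Strongly-Convex Bilevel Optimization}
\begin{corollary}\label{cor:low}
If $\kappa\ge\kappa_0$ and $\epsilon\le B^2/20$, then $\mathcal C(\mathcal F_{csc},\epsilon)=\Omega(\sqrt\kappa\,\cT(\epsilon/B^2,B))$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:low} with $r=B$ and $\mu=20\epsilon/B^2$. Multiplying $\mu$ by $20$ decreases $\cT$ by a factor of at most $400$.
\end{proof}

\section{Accelerated Method and Upper Bounds for Bilevel Optimization}
\subsection{The Algorithm LevelBiO}
One \emph{phase} receives $\mu\in(0,1]$, $r\le B$ and a point $x_0$ with $\|x_0-x^*\|\le r$. Let $\Pi$ be the projection onto $\mathcal X=\{x:\|x-x_0\|\le r\}$. Set $\epsilon'=\mu r^2/80$, and let $\widehat\nabla\Phi$ denote a hypergradient estimate with error at most $e=\epsilon'/(16r)$. The phase runs whichever of the following options takes fewer iterations.

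\step{Option I (accelerated).} Let $J$ be the least integer with $2^J\epsilon'\ge2\kappa^2r^2+2\kappa Gr$. For the levels $D=2^J\epsilon',\dots,4\epsilon',2\epsilon'$ in turn, set
\[
L_D=4\kappa^2+4\rho\kappa^3\big(G+10\sqrt{D+\kappa Gr+\gamma\kappa^2r^2}\big),\qquad\beta=\min\Big\{1,\sqrt{\tfrac{D}{16L_Dr^2}}\Big\}.
\]
Start with $\bar x_0=z_0$ equal to the current point, run $\lceil2/\beta\rceil$ iterations of
\[
\tilde x_k=(1-\beta)\bar x_k+\beta z_k,\quad z_{k+1}=\Pi\Big(z_k-\frac{\widehat\nabla\Phi(\tilde x_k)}{\beta L_D}\Big),\quad\bar x_{k+1}=(1-\beta)\bar x_k+\beta z_{k+1},
\]
and take the last $\bar x_k$ as the new current point.

\step{Option II (unaccelerated).} Set $\alpha=\min\{\frac1{12\kappa^2},\frac{\epsilon'}{24\kappa^2G^2}\}$ and $K=\lceil2r^2/(\alpha\epsilon')\rceil$. Run $x_{k+1}=\Pi(x_k-\alpha\widehat\nabla\Phi(x_k))$ and return the mean of $x_0,\dots,x_{K-1}$.

\begin{theorem}\label{thm:up}
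On $\mathcal F_{csc}$, a phase returns a point $\hat x$ with $\Phi(\hat x)-\Phi^*\le\mu r^2/80$ after $\widetilde O(\sqrt\kappa\,\cT(\mu,r))$ queries.
\end{theorem}
The proof is in Appendix~\ref{app:up}.

\subsection{Optimality and Discussion}
\begin{theorem}\label{thm:main}
Let $\kappa\ge\kappa_0$ and $\mu_x\le1$. Then
\begin{align*}
\mathcal C(\mathcal F_{scsc},\epsilon)&=\widetilde\Theta\Big(\sqrt\kappa\max_{\sqrt{20\epsilon/\mu_x}\le r\le B}\cT(\mu_x,r)\Big)&&\text{for }\epsilon\le\mu_xB^2/20,\\
\mathcal C(\mathcal F_{csc},\epsilon)&=\widetilde\Theta\big(\sqrt\kappa\,\cT(\epsilon/B^2,B)\big)&&\text{for }\epsilon\le B^2/20.
\end{align*}
\end{theorem}
\begin{proof}
The classes grow with $B$, so the lower bounds follow from Theorem~\ref{thm:low} and Corollary~\ref{cor:low}. On $\mathcal F_{csc}$, run one phase from $0$ with $r=B$ and $\mu=\epsilon/B^2$. On $\mathcal F_{scsc}$, run phases with $\mu=\mu_x$ and $r=B,B/2,\dots$ while $r^2\ge20\epsilon/\mu_x$. By strong convexity, each phase ends within $r/2$ of $x^*$. The last phase has $\mu_xr^2/80<\epsilon$.
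\end{proof}

\step{The effect of a convex loss.} For $\rho,G,B=\Theta(1)$ we have $U\asymp\sqrt{\kappa+\gamma\kappa^2}$. The exponent of $\kappa$ is therefore $9/4$ for all $\gamma\le1/\kappa$, and it rises to $5/2$ at $\gamma=1$. Under a bounded gradient, $\widetilde O(\kappa^2/\sqrt\epsilon)$ queries suffice \cite{JL}. Convexity thus recovers exactly half of the exponent lost by dropping that assumption. The strongly convex column of Table~\ref{tab} follows by taking $B\asymp\mu_x^{-1/2}$, since the hard instance has initial gap at most $\mu_xB^2/2$.

\step{Interpolation.} Let $\gamma=G=0$ and $\rho,B=\Theta(1)$. For $\epsilon\le\kappa^{-2}$ the convex complexity is $\widetilde\Theta(\kappa^{3/2}/\sqrt\epsilon)$, the same as for a quadratic $g$.

\step{Failure of acceleration.} Let $G=0$ and $\rho B\ge\kappa\mu_x^{-3/2}$. For every $\gamma$, the first term of \eqref{eq:T} is the smaller one at $r=B$, and the complexity is $\widetilde\Theta(\kappa^{5/2}/\mu_x)$. Hence no algorithm has a guarantee that scales as $\mu_x^{-1/2}$ and depends only logarithmically on the initial distance.

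\section{Conclusion and Discussion}
Formula \eqref{eq:T} determines the randomized complexity of convex bilevel optimization for every degree of weak convexity of the outer loss. We have not matched the logarithmic factors. Our lower bounds need high dimension, and LevelBiO needs the class parameters. Sharp logarithms, rates in fixed dimension and a parameter-free method remain open.

\appendix
\section{Proof of Theorem~\ref{thm:low}}\label{app:low}
Replacing $f,g$ by $t^{-2}f(t\,\cdot),t^{-2}g(t\,\cdot)$ sends $(r,G,\rho)$ to $(r/t,G/t,t\rho)$ and preserves $\kappa,\mu,\gamma$ and $\cT$. We may thus assume $\mu r^2=20$. We need an initial gap of at most $10$, which implies $\|x^*\|\le r$, and a final gap above $1$. With $\Lambda=\kappa/\sqrt\mu\ge\kappa_0$ and $W=1+G$,
\begin{equation}\label{eq:norm}
W\le U\asymp W+\sqrt{G\Lambda+\gamma\Lambda^2},\qquad\cT\asymp\min\big\{\Lambda^2W^2,\ \Lambda\sqrt{1+\rho\kappa U}\big\}.
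\end{equation}
Norms of derivatives are Euclidean operator norms. Bounds on $D^k$ are meant for $k=1,2,3$.

\step{Step 1: Handling randomized algorithms.}

In our instances, $x$ and $y$ consist of blocks in $\R^m$ and a few scalars. Only the block length depends on $m$. The first $d$ coordinates of each block are \emph{marked}. Let $\cH_0\subset\dots\subset\cH_K$ be subspaces, each spanned by the scalars and some marked coordinates.

A subspace $\cG\subset\R^m$ is \emph{$\tau$-generic} if the marked part of each of its vectors has at most $\tau$ times the norm of the unmarked part. Let $\cH_k[\cG]$ consist of the points of $\cH_k$ with an arbitrary vector of $\cG$ added to each block. At any point of $\cH_k[\cG]$ with $\cG$ $\tau$-generic,
\begin{equation}\label{eq:small}
|\text{a marked coordinate outside }\cH_k|\le\tau\,\|\text{its block}\|.
\end{equation}

\begin{lemma}\label{lem:rot}
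Suppose $\nabla f$ and $\nabla g$ map $\cH_k[\cG]$ into $\cH_{k+1}[\cG]$ for all $k<K$ and all $\tau$-generic $\cG$. Let $m$ be large enough in terms of $K,d,\tau$ and the number of blocks. Then for every randomized algorithm with at most $K$ queries, the blocks can be rotated so that, with probability at least $3/4$, the output satisfies \eqref{eq:small} for $k=K$ in the unrotated coordinates.
\end{lemma}
\begin{proof}
Rotate block $j$ by an independent Haar matrix $O_j$. By averaging, it suffices to treat a deterministic algorithm. We sample $O_j$ gradually and keep track of the subspace $\mathcal K_j$ on which it is already defined, initially $\{0\}$.

To apply $O_j^\top$ to a block of a query or of the output, take the component of that block orthogonal to $O_j\mathcal K_j$. If it is nonzero, draw a fresh standard Gaussian vector and project it onto $\mathcal K_j^\perp$. Map the component to this direction, preserving its length, and add the direction to $\mathcal K_j$. To apply $O_j$ to a block of an answer, map its component orthogonal to $\mathcal K_j$ to an independent uniform direction in $(O_j\mathcal K_j)^\perp$, preserving length, and add the block to $\mathcal K_j$. At the end, complete $O_j$ uniformly. Given its restriction to $\mathcal K_j$, a Haar matrix is a uniform isometry between the two orthogonal complements. Hence this procedure has the correct law.

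The first operation uses at most $2K+1$ Gaussian vectors per block. Draw all of them in advance, and let $\cG$ be their joint span. As $m\to\infty$, the marked rows of the matrix they form have a fixed law, while the least singular value of the unmarked rows tends to infinity in probability. So $\cG$ is $\tau$-generic with probability at least $3/4$ for large $m$.

On this event, we claim that $\prod_j\mathcal K_j\subset\cH_k[\cG]$ after $k$ answers. If this holds for $k$, the next unrotated point and direction lie in $\cH_k[\cG]$. The gradients then lie in $\cH_{k+1}[\cG]$. So do the second-order products, because they are derivatives of $\nabla g$ along $\cH_k[\cG]$. These subspaces are products over the blocks, so the claim holds for $k+1$. Finally, the unrotated output lies in $\cH_K[\cG]$.
\end{proof}
Rotating the blocks preserves all class parameters.

\step{Step 2: The inner chain and the case $\rho\kappa U\le1$.}

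Let $n=\lfloor\sqrt\kappa/10\rfloor\ge2$. For blocks $z=(z_0,\dots,z_n)$, put $\tilde z=(z_0/\sqrt n,z_1,\dots,z_{n-1},z_n/\sqrt n)$ and
\[
A(z)=\frac1n\|\tilde z_0\|^2+\sum_{j=1}^n\|\tilde z_j-\tilde z_{j-1}\|^2,\qquad g_0(x,z)=\frac1{16}A(z)-\frac18\langle x,z_0\rangle.
\]
Cauchy--Schwarz gives $\|\tilde z_j\|^2\le2nA(z)$, so $\|z\|^2/(6n^2)\le A(z)\le4\|z\|^2$. Hence $\nabla_z^2g_0\succeq(2/\kappa)I$ and $\|\nabla^2g_0\|\le5/8$. At the minimizer in $z$ all $\tilde z_j$ are equal, and
\begin{equation}\label{eq:copy}
z_0=z_n=n^2x.
\end{equation}

Suppose $\rho\kappa U\le1$, so that $\cT\le C\Lambda$. Take $T=\lfloor n^2/(2\sqrt\mu)\rfloor$, $\sigma^2=10/(\mu T)$ and $d=1$. Let $g=\sum_{i=1}^Tg_0(x^i,z^i)$ and
\[
f=\frac{\mu T^2}{n^4}\Big(\frac1T\|z_0^1-n^2\sigma e_1\|^2+\sum_{i<T}\|z_0^{i+1}-z_n^i\|^2\Big).
\]
This $f$ is convex and $1$-smooth. By \eqref{eq:copy} and Cauchy--Schwarz, $\Phi(x)\ge\frac{\mu T}2\|x^i-\sigma e_1\|^2$ for each $i$. So the quadratic $\Phi$ is $\mu$-strongly-convex, with $\Phi^*=0$ and $\Phi(0)=10$. Also $\nabla f=0$ at the solution and $y^*(0)=0$.

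Let $\cH_k$ contain the first coordinates of the first $k$ blocks in the list $z_0^1,\dots,z_n^1,z_0^2,\dots$, where $x^i$ enters together with $z_0^i$. Lemma~\ref{lem:rot} applies with $\tau=1/8$ and $K=(T-1)(n+1)\asymp\sqrt\kappa\Lambda$. If $\Phi(x)\le1$, the last block of $x$ is within $\sigma/2$ of $\sigma e_1$, which contradicts \eqref{eq:small}. This proves the theorem in this case.

From now on $\rho\kappa U>1$. For a small constant $c$ fixed in Step 5, let
\begin{equation}\label{eq:chooseT}
T=\big\lfloor c\min\{\Lambda^2W^2,\Lambda\sqrt{\rho\kappa U}\}\big\rfloor,\quad d=T+1,\quad\delta=\frac1{10T},\quad R=400\sqrt T,\quad\tau=\frac\delta{3R}.
\end{equation}
Taking $\kappa_0\ge1/c$ ensures $T\ge c\Lambda/2$.

\step{Step 3: Realizing nonlinear functions as inner solutions.}

Fix an even $\nu\in C_c^\infty(-1,1)$ with $\int\nu^2=1$. Let $\xi_0$ and the coordinates of $\xi$ be independent with density $\nu^2$. Let $\xi'$ be an independent scalar with a fixed smooth density supported in $[1/2,1]$.

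\begin{lemma}\label{lem:sm}
Let $\varphi:\R^N\to\R$ be $1$-Lipschitz for $\|\cdot\|_\infty$, and let $\eta>0$. The function $\varphi_\eta(u)=\E\varphi(u+\eta\xi)$ is smooth, with $\|D^k\varphi_\eta\|\le C\eta^{1-k}$. The same bound holds for the joint derivatives of $(u,\eta)\mapsto\E\varphi(u+\eta\xi'\xi)$. The constant does not depend on $N$.
\end{lemma}
\begin{proof}
The density of $\xi$ is $\Psi^2$, where $\Psi(\xi)=\prod_i\nu(\xi_i)$. Let $X$ have independent coordinates with density $|\hat\nu|^2$. They are symmetric with finite fourth moment, so $\E\langle a,X\rangle^4\le C$ for every unit vector $a$. By Plancherel's theorem, the derivatives of $\Psi$ of order at most two in unit directions have $L^2$ norm at most $C$. By Cauchy--Schwarz, those of $\Psi^2$ have $L^1$ norm at most $C$. Placing one derivative on $\varphi$ and the rest on the density proves the first bound.

The second function is $\int\varphi_t(u)p_\eta(t)\,dt$, where $p_\eta$ is the density of $\eta\xi'$. The derivative $\partial_\eta^jp_\eta$ is supported in $[\eta/2,\eta]$ and has $L^1$ norm at most $C\eta^{-j}$. This bounds all derivatives that involve $u$. For derivatives in $\eta$ alone, subtract $\varphi(u)$ and use $|\varphi_t-\varphi|\le\eta$.
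\end{proof}

For $v=(a,b)\in\R^m\times\R^m$, let $v^\circ$ be its marked part and $\omega=\sqrt{1+\|v\|^2}$. The pairs $(v^\circ,\omega)$ fill the convex set $\mathcal D=\{\omega\ge\sqrt{1+\|v^\circ\|^2}\}$. We use three definitions.
\begin{itemize}
\item A smooth $q$ is \emph{$(\lambda,\eta)$-regular} if $\|D^kq\|\le\lambda\eta^{1-k}$ and $q(v)=\tilde q(v^\circ,\omega)$. Here $\tilde q$ must be $\lambda$-Lipschitz for $\|\cdot\|_\infty$ on $\mathcal D$, and must depend only on $\omega$ where $\omega\ge2R$.
\item For $1\le i\le T$, the point $v$ is \emph{$i$-small} if $b_i,\dots,b_d$ and $a_{i+1},\dots,a_d$ are at most $\tau\|v\|$ in absolute value. By \eqref{eq:chooseT}, such a point has a neighborhood on which
\begin{equation}\label{eq:alt}
\text{either $\omega>2R$ throughout, or all these coordinates stay in $(-\delta,\delta)$.}
\end{equation}
\item A function \emph{hides} if, for each $i$ and each $i$-small $v$, its gradient in $v$ is a linear combination of $v$ and the coordinate directions $a_1,\dots,a_i,b_1,\dots,b_{i-1}$. A smooth function of hiding functions also hides.
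\end{itemize}

Let $\mathrm{st}_\eta(t)=\mathrm{sign}(t)(|t|-2\eta)_+$, applied coordinatewise. For a regular $q$ with first parameter $\lambda$ and for $\eta\ge\delta$, define
\[
S_\eta q(v)=\E\,\tilde q\Big(\mathrm{st}_\eta(v^\circ+\eta\xi),\ \sqrt{\omega^2+\eta^2}+\eta(1+\xi_0)\Big).
\]
This substitution does not increase any $|v_j^\circ|$ and does not decrease $\omega$, so the argument stays in $\mathcal D$. It moves each entry by at most $3\eta$, and it erases every coordinate with $|v_j^\circ|<\eta$. Therefore
\begin{equation}\label{eq:S}
|S_\eta q-q|\le3\lambda\eta,\qquad S_\eta q\text{ is }(C\lambda,\eta)\text{-regular},\qquad S_\eta q\text{ hides}.
\end{equation}
For the second claim, extend $\tilde q$ to a $\lambda$-Lipschitz function on the whole space. Then use Lemma~\ref{lem:sm} and the bound $\|D_v^k\sqrt{\omega^2+\eta^2}\|\le C\eta^{1-k}$. The third claim follows from \eqref{eq:alt}, whether or not $q$ hides.

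\begin{lemma}\label{lem:emb}
Let $q$ be $(\lambda,\eta)$-regular, with $\eta\ge\delta$ and $\lambda$ below a small absolute constant. There is a smooth $\psi(v,s)\ge0$, with $s\in\R$, such that:
\begin{enumerate}
\item[(i)] $\psi(v,s)=0$ if and only if $s=q(v)$;
\item[(ii)] $\|\nabla^2(\psi-s^2/2)\|\le C\lambda$ and $\|D^3\psi\|\le C\lambda/\eta$;
\item[(iii)] if $q$ hides, then $\psi(\cdot,s)$ hides for every $s$;
\item[(iv)] if $q(v)=0$ and $S_{\eta'}q(v)=0$ for all $\eta'\ge\eta$, then $\psi(v,s)=s^2/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\pi$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. With $\eta_l=2^l\eta$, set
\[
Q(v,t)=\pi(t/\eta)q(v)+\sum_{l\ge1}\big[\pi(t/\eta_l)-\pi(t/\eta_{l-1})\big]S_{\eta_l}q(v).
\]
The weights sum to one. Near each $t$ at most three are nonzero, and they have $\eta_l\asymp\bar\eta:=\eta+|t|$. Hence \eqref{eq:S} gives $\|D^kQ\|\le C\lambda\bar\eta^{1-k}$, where for derivatives in $t$ alone we first subtract $q(v)$.

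In particular $|Q_t|\le1/2$, so the equation $t+Q(v,t)=s$ defines a smooth function $t(v,s)$. Put $Z(v,s)=(v,t(v,s))$. Differentiating the equation three times in a fixed direction gives
\begin{gather*}
(1+Q_t)Dt=Ds-D_vQ,\qquad(1+Q_t)D^2t=-D^2Q[DZ,DZ],\\
(1+Q_t)D^3t=-D^3Q[DZ,DZ,DZ]-3D^2Q[DZ,D^2Z].
\end{gather*}
Thus $\|Dt-Ds\|\le C\lambda$, $\|D^2t\|\le C\lambda/\bar\eta$ and $\|D^3t\|\le C\lambda/\bar\eta^2$.

Let $\psi=t^2/2$. Then $\nabla^2\psi=\nabla t\nabla t^\top+t\nabla^2t$ and $\|D^3\psi\|\le3\|Dt\|\|D^2t\|+|t|\|D^3t\|$, which proves (ii). Part (i) holds because $Q(v,0)=q(v)$. Part (iii) holds because $\nabla_v\psi$ is a multiple of $\nabla_vQ$. In (iv), $Q(v,\cdot)=0$ and so $t=s$.
\end{proof}

\step{Step 4: Constructing the hard objective.}

Fix a smooth $\phi$ with $0\le\phi''\le1$, $\phi(t)=0$ for $t\le-1$ and $\phi(t)=t$ for $t\ge1$. The function $\mathrm{smax}(t,t')=t+\phi(t'-t)$ is convex and nondecreasing in each argument. It is at least $\max\{t,t'\}$, with equality if $|t-t'|\ge1$.

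For $u\in\R^m$, write $\bar u=\frac1T\sum_{i\le T}u_i$ and $w=w(u)=u_{T+1}/\sqrt T$. Define the following functions of the marked coordinates:
\[
h_0(u)=\max\Big\{\max_{i\le T}\Big(-u_i-\frac iT\Big),\,-w-\frac{T+1}T\Big\},\qquad
h(u)=\E h_0\Big(u+\big(\delta+\tfrac12\phi(w-2)\big)\xi'\xi\Big).
\]
The expectation is jointly convex in the center and the radius. It is even in the radius, hence nondecreasing for positive radii. The radius is convex in $u$, so $h$ is convex. Moreover,
\begin{equation}\label{eq:h}
\max\{-\bar u,-w\}-2\le h_0\le h\le h_0+\delta+w_+/2,\qquad|h(u)|\le\tfrac32\|u\|_\infty+1.
\end{equation}
The function $h$ is $\frac32$-Lipschitz for $\|\cdot\|_\infty$. By Lemma~\ref{lem:sm}, $\|D^kh\|\le C\delta^{1-k}$ everywhere and $\|D^kh\|\le C$ where $w\ge3$.

\emph{A gate between the two copies.} Let $\chi(t)=t-\phi(t-2)+\phi(-t-2)$. Then $\chi(t)=t$ on $[-1,1]$ and $|\chi|\le2$. For $j\le d$, put
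\[
\Gamma_j(v)=b_j-\delta\chi(b_j/\delta)+2\delta\chi\Big(\frac{a_j-b_j+\delta\chi(b_j/\delta)}{2\delta}\Big).
\]
We have $|\Gamma_j-b_j|\le6\delta$, and $\Gamma_j=b_j$ if $a_j=b_j$. Since $\Gamma$ acts coordinatewise, it is $C$-Lipschitz for $\|\cdot\|_\infty$ and $\|D^k\Gamma\|\le C\delta^{1-k}$. Define
\[
h_1(v)=\mathrm{smax}(h(b),5\omega-R),\qquad h_2(v)=\mathrm{smax}(h(\Gamma(v)),5\omega-R),\qquad h_3=S_1h_1+C_1.
\]
By \eqref{eq:h}, $|h(b)|$ and $|h(\Gamma)|$ are at most $3\omega$. Hence $h_1=h_2=5\omega-R$ for $\omega\ge R$. It follows that $h_1$ and $h_2$ are $(C,\delta)$-regular, and that $h_3$ is $(C,1)$-regular and hides. By \eqref{eq:S}, we can choose the absolute constant $C_1\ge1$ so that $h_3-h_1$ and $h_3-h_2$ take values in $[0,2C_1]$.

The function $h_2$ also hides. In the first case of \eqref{eq:alt} it is radial. In the second, $\Gamma_j=2\delta\chi(a_j/(2\delta))$ and $|\Gamma_j|\le4\delta$ for all $j\ge i$, and the smoothing radius is $\delta$. For every value of the noise, piece $i$ of $h_0$ is at least $-i/T-5\delta$. Every later piece is at most $-(i+1)/T+5\delta$, which is the same number. So $h(\Gamma)$ depends locally only on $a_1,\dots,a_i,b_1,\dots,b_{i-1}$.

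\emph{The objective.} Let $u^*_i=32$ for $i\le T$ and $u^*_{T+1}=32\sqrt T$, with all other coordinates zero. Put $\zeta(u)=(\bar u+w)/8$. For $t\in\R$,
\begin{equation}\label{eq:sq}
\frac{\|u-tu^*\|^2}{512T}=\frac{\|u\|^2}{512T}-t\zeta(u)+4t^2.
\end{equation}
Define
\[
F(u)=\frac{\|u-u^*\|^2}{512T}+\phi\big(h_1(u,u)+\zeta(u)+6\big).
\]
This function is nonnegative and $1/(256T)$-strongly-convex. At $v=(u^*,u^*)$ we have $\omega\le65\sqrt T$, so $h_1=h(u^*)\in[-33,-16]$. Since $\zeta(u^*)=8$, the argument of $\phi$ is at most $-2$ and $F(u^*)=0$. Similarly $h_1(0)=h(0)\le0$, so $F(0)\le10$.

The formula for $F$ exposes $u^*$, so we rewrite it with a cutoff. Define functions of $v$ by
\[
\theta=\phi'(2w(b)-7)\,\phi'(3-2\omega/R),\qquad\bar\theta=1-\theta,\qquad p=10+\theta\zeta(b)-4\theta^2.
\]
Then $\theta=0$ if $w(b)\le3$ or $\omega\ge2R$, and $\theta=1$ if $w(b)\ge4$ and $\omega\le R$. Since $\|D^k\omega\|\le C\omega^{1-k}$, the functions $\theta,\bar\theta,\bar\theta^2$ are $(C/\sqrt T,\sqrt T)$-regular. Since $|\zeta(b)|\le200$ on the support of $\theta$, the function $p$ is $(C,1)$-regular. By \eqref{eq:alt} and the definition of $S_\eta$, both $\theta$ and all $S_\eta\theta$ vanish on a common neighborhood of every $i$-small point.

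We claim that at $v=(u,u)$,
\begin{equation}\label{eq:F}
F(u)=\frac{\|u-\theta u^*\|^2}{512T}+\phi(h_1+p),\qquad\text{and}\quad h_1+p\ge1\ \text{ if }\theta<1.
\end{equation}
This is immediate if $\theta=1$. Otherwise $w\le4$ or $\omega\ge R$. By \eqref{eq:sq}, it suffices to show $h_1+10+t\zeta-4t^2\ge1$ for $t\in[0,1]$. By concavity we need only check $t=0$ and $t=1$. If $w\le4$, then \eqref{eq:h} gives $h_1+10\ge4$ and
\[
h_1+\zeta+6\ge-\tfrac18\bar u-\tfrac78w-2+\zeta+6=4-\tfrac34w\ge1.
\]
If $\omega\ge R$, then $h_1\ge4\omega\ge|\zeta|$. This proves \eqref{eq:F}.

\step{Step 5: Constructing $f$ and $g$.}

The outer variable is one block $x$. The inner variable consists of blocks $z_0,\dots,z_n,s_0$ and scalars $s_1,\dots,s_4$. Put
\[
\sigma=\frac1{16\sqrt{\mu T}},\qquad\ell=n^2\sigma\asymp\frac\Lambda{\sqrt T},\qquad v=\frac{(z_0,z_n)}\ell,\qquad\Lambda_1=c_1\Lambda,\qquad V=\sqrt{G\Lambda_1+\gamma\Lambda_1^2},
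\]
where $c_1\le1/4$ is fixed below. We now specify targets $q_0,\dots,q_4$ for the variables $s_0,\dots,s_4$, and two parts $f_1,f_2$ of the loss.

If $V^2<32C_1W^2$, let $H=h_2+p$, $q_2=q_3=q_4=0$ and $f_2=0$. Then $H$ is $(C,\delta)$-regular, and $U\le CW/c_1$ by \eqref{eq:norm}.

If $V^2\ge32C_1W^2$, then $G\le\Lambda_1$, $V^2\le2\Lambda_1^2$ and $U\le CV/c_1$. In this case let
\begin{gather*}
H=h_1+\bar\theta^2(h_3-h_1)+p,\qquad f_2=\tfrac18\big[(s_2+Vs_3/\Lambda_1)^2-\gamma s_3^2-Gs_4\big],\\
q_2=\bar\theta\big(\sqrt{V^2-8(h_3-h_2)}-V\big),\qquad q_3=\Lambda_1\bar\theta,\qquad q_4=\Lambda_1\bar\theta^2.
\end{gather*}
Here $H=h_3-(1-\bar\theta^2)(h_3-h_1)+p$ is $(C,1)$-regular. Indeed, $h_3-h_1$ is bounded, and the derivatives of $h_1$ are bounded on the support of $\theta$. The function $q_2$ is $(C/V,\delta)$-regular, because $\sqrt{V^2-8t}-V$ and its first three derivatives are $O(1/V)$ on $[0,2C_1]$. At $s_j=q_j$ we have $f_2=-\bar\theta^2(h_3-h_2)$.

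In both cases, \eqref{eq:F} and the equality $h_1(u,u)=h_2(u,u)$ give
\begin{equation}\label{eq:sum}
\phi(H)+f_2(q_2,q_3,q_4)=\phi(h_1+p)\qquad\text{at }v=(u,u).
\end{equation}
Finally, let
\[
(q_0,\,q_1,\,f_1)=\begin{cases}\big(4\theta,\ H,\ \phi(s_1)\big),&G\le8,\\[2pt]\big(0,\ \tfrac2G(\phi(H)+10-p),\ \tfrac G2s_1\big),&G>8.\end{cases}
\]
Near an $i$-small point, every target is a smooth function of $h_2$ and $h_3$. So every target hides.

Let $\psi_j$ be given by Lemma~\ref{lem:emb} for $q_j/\ell$, and let $\hat u=u^*/\|u^*\|$. The instance is
\begin{align*}
f&=\frac12\Big\|\frac{\sqrt\mu\,z_0}{n^2}-\frac{s_0}{\sqrt2}\Big\|^2+f_1(s_1)+f_2(s_2,s_3,s_4),\\
g&=g_0(x,z)+\frac{\|s_0\|^2-\langle\hat u,s_0\rangle^2}\kappa+\frac{2\ell^2}\kappa\Big[\psi_0\Big(v,\frac{\langle\hat u,s_0\rangle}\ell\Big)+\sum_{j=1}^4\psi_j\Big(v,\frac{s_j}\ell\Big)\Big].
\end{align*}

\emph{Regularity of $g$.} Suppose each target is $(\lambda,\eta)$-regular for some pair with
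\begin{equation}\label{eq:adm}
\lambda\le c_2\Lambda/\sqrt T,\qquad\lambda/\eta\le c_2\rho\kappa\Lambda^2/T,
\end{equation}
where $c_2$ is a small absolute constant. Then Lemma~\ref{lem:emb} applies to each $q_j/\ell$. The Hessian of $g$ is within $1/\kappa$ of that of $g_0+\|s\|^2/\kappa$. Each $\psi_j$ contributes at most $C\lambda/(\kappa\ell^2\eta)\le\rho/5$ to $\|D^3g\|$. Hence $g$ satisfies Assumption~\ref{as}.

We check \eqref{eq:adm} first for $q_3$ and $q_4$, which are $(Cc_1\Lambda/\sqrt T,\sqrt T)$-regular. They are nonzero only if $G\le\Lambda$. In that case $U\le C\Lambda$, and so $\rho\kappa\Lambda\ge1/C$. These constants do not involve $c_1$, so a small $c_1$ gives \eqref{eq:adm}. Fix such a $c_1$.

Each remaining target is now either $(C/U,\delta)$-regular or $(C/W,1)$-regular. In both cases $\lambda\le C/W\le C\sqrt c\,\Lambda/\sqrt T$ by \eqref{eq:chooseT}. The ratio $\lambda/\eta$ is at most $CT/U$ or $C/W$, respectively. By \eqref{eq:chooseT} and $U\le C\Lambda W$,
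\[
\frac{\rho\kappa\Lambda^2}T\ge\frac T{c^2U}\ge\frac\Lambda{2cU}\ge\frac1{CcW}.
\]
Thus \eqref{eq:adm} holds for a small $c$. Fix $c$, and then take $\kappa_0$ large.

\emph{The induced objective.} Put $u=x/\sigma$. The terms added to $g_0$ are nonnegative, and for each $z$ they vanish at exactly one $s$. By \eqref{eq:copy}, the inner solution therefore has $v=(u,u)$, $s_0=q_0\hat u$ and $s_j=q_j$ for $j\ge1$.

Since $\|u^*\|=32\sqrt{2T}$, the first term of $f$ at this solution is $\|u-\theta u^*\|^2/(512T)$ if $G\le8$, and $\|u\|^2/(512T)$ if $G>8$. Equations \eqref{eq:sq}, \eqref{eq:F} and \eqref{eq:sum} now give $\Phi(x)=F(x/\sigma)$ in both cases. So $\Phi$ is $\mu$-strongly-convex, $x^*=\sigma u^*$, $\Phi^*=0$ and $\Phi(0)\le10$.

\emph{The remaining class conditions.} The three terms of $f$ involve disjoint variables, and each has Hessian between $-\gamma I$ and $I$. At the solution $\bar\theta=0$, so $s_2=s_3=0$ and $\|\nabla f_2\|\le G/8$. If $G\le8$, the other two terms have zero gradient there. If $G>8$, their gradients have norms at most $\sqrt8$ and $G/2$. In both cases $\|\nabla_yf\|\le G$. Finally, $\|y^*(0)\|\le2\Lambda_1+C\le\kappa r$.

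\step{Step 6: Characterizing the subspaces and the complexity.}

List the marked coordinates of $z$ as $(z_0)_1,\dots,(z_n)_1,(z_0)_2,\dots,(z_n)_2,\dots$. Let $\cH_k$ be spanned by the scalars, the first $k$ coordinates in this list, and the coordinates $x_i$ and $(s_0)_i$ for which $(z_0)_i$ is included. Let $K=T(n+1)$.

Take $k<K$, a $\tau$-generic $\cG$ and a point of $\cH_k[\cG]$. Let $(z_j)_i$ be entry $k+1$ of the list. By \eqref{eq:small}, $v$ is $i$-small. By Lemma~\ref{lem:emb}(iv), the two terms of $g$ that involve $s_0$ sum locally to $\|s_0\|^2/\kappa$.

This sum, $g_0$ and the first term of $f$ are quadratic forms that act identically on all $m$ coordinates. They couple only consecutive blocks of $z$, and $z_0$ with $x$ and $s_0$. Their gradients therefore lie in $\cH_{k+1}[\cG]$. The same holds for $\psi_1,\dots,\psi_4$, because they hide, and for $f_1,f_2$, which involve only scalars.

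By Lemma~\ref{lem:rot}, on some rotation of the instance the unrotated output $\sigma u$ satisfies $|u_{T+1}|\le\tau\|u\|\le\|u\|/8$ with probability at least $3/4$. But $F(u)\le1$ would imply $\|u-u^*\|\le\sqrt{512T}$, and hence $u_{T+1}\ge9\sqrt T$ and $\|u\|\le68\sqrt T$. These bounds are incompatible, so the gap exceeds $1$. By \eqref{eq:norm} and \eqref{eq:chooseT}, $K\ge c_0\sqrt\kappa\,\cT$.\qed

\section{Proof of Theorem~\ref{thm:up}}\label{app:up}
Write $\Delta(x)=\Phi(x)-\Phi^*$, $Z(x)=(x,y^*(x))$ and $N(x)=\|\nabla_yf(Z(x))\|$. Let $P=-\nabla_x\nabla_yg\,[\nabla_y^2g]^{-1}$. The hypergradient is $\nabla_xf+P\nabla_yf$, evaluated at $Z(x)$. By Assumption~\ref{as}, $\|P\|\le\kappa$, the map $P$ is $2\rho\kappa^2$-Lipschitz, $y^*$ is $\kappa$-Lipschitz and $Z$ is $2\kappa$-Lipschitz. As in \cite{JL}, for all $x,x'$ we obtain
\begin{equation}\label{eq:lip}
\|\nabla\Phi(x')-\nabla\Phi(x)\|\le4\kappa^2\|x'-x\|+\min\{2\kappa,\,4\rho\kappa^3\|x'-x\|\}\,N(x).
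\end{equation}

\begin{lemma}\label{lem:lev}
If $x\in\mathcal X$ and $\Delta(x)\le5D$, then for all $x'\in\R^{d_x}$,
\[
\Phi(x')\le\Phi(x)+\langle\nabla\Phi(x),x'-x\rangle+\tfrac{L_D}2\|x'-x\|^2.
\]
\end{lemma}
\begin{proof}
We have $\|x-x^*\|\le2r$ and $\|Z(x)-Z(x^*)\|\le4\kappa r$. Since $\nabla\Phi(x^*)=0$, we also have $\|\nabla_xf(Z(x^*))\|\le\kappa G$. Hence $|\langle\nabla f(Z(x^*)),Z(x)-Z(x^*)\rangle|\le4\kappa Gr$.

The function $f+\frac\gamma2\|\cdot\|^2$ is convex and $2$-smooth. So the squared norm of its gradient difference is at most four times its Bregman divergence \cite[Theorem 2.1.5]{Nes}. This gives
\[
N(x)\le G+4\gamma\kappa r+2\sqrt{5D+4\kappa Gr+8\gamma\kappa^2r^2}\le G+10\sqrt{D+\kappa Gr+\gamma\kappa^2r^2}.
\]
Now integrate \eqref{eq:lip} along the segment from $x$ to $x'$.
\end{proof}

Taking $x=x^*$ in \eqref{eq:lip} and integrating also gives the global bound
\begin{equation}\label{eq:qg}
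\Delta(x')\le2\kappa^2\|x'-x^*\|^2+2\kappa G\|x'-x^*\|.
\end{equation}

\step{Step 1: Option I.} Consider a level $D$ with $\Delta(\bar x_0)\le D$. By \eqref{eq:qg}, this holds at the first level. Write $L=L_D$ and $E_k=\Delta(\bar x_k)+\frac{L\beta^2}2\|z_k-x^*\|^2$. The second term is always at most $2L\beta^2r^2\le D/8$, so $E_0\le9D/8$.

Suppose $E_k\le2D$. Lemma~\ref{lem:lev} applies at $\bar x_k$, and minimizing its bound over $x'$ gives $\|\nabla\Phi(\bar x_k)\|^2\le2L\Delta(\bar x_k)$. Since $\|\tilde x_k-\bar x_k\|\le2\beta r$,
\[
\Delta(\tilde x_k)\le2\Delta(\bar x_k)+L\|\tilde x_k-\bar x_k\|^2\le5D.
\]
So the lemma applies at $\tilde x_k$ as well. Together with convexity, it yields
\[
\Delta(\bar x_{k+1})\le(1-\beta)\Delta(\bar x_k)+\beta\langle\nabla\Phi(\tilde x_k),z_{k+1}-x^*\rangle+\tfrac{L\beta^2}2\|z_{k+1}-z_k\|^2.
\]
By the projection inequality, the inner product is at most
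\[
\tfrac{L\beta}2\big(\|z_k-x^*\|^2-\|z_{k+1}-x^*\|^2-\|z_{k+1}-z_k\|^2\big)+2er.
\]
Since $2er\le D/8$, we obtain $E_{k+1}\le(1-\beta)E_k+\beta D/4$. By induction, $E_k\le\frac98(1-\beta)^kD+\frac14D\le2D$ for all $k$. After $\lceil2/\beta\rceil$ iterations the gap is at most $D/2$, as the next level requires.

The final gap is thus at most $\epsilon'$. Since $L_{2D}\le\sqrt2L_D$, the quantities $\sqrt{L_D/D}$ decrease geometrically in the level. The total number of iterations is $O\big(J+\sqrt{(\kappa^2+\rho\kappa^3U)/\mu}\big)$.

\step{Step 2: Option II.} Let $t=(\|\nabla\Phi(x)\|-2\kappa G)_+$. Let $x'$ be the point at distance $t/(4\kappa^2)$ from $x^*$ in the direction $\nabla\Phi(x)$. Comparing \eqref{eq:qg} with the tangent plane at $x$ gives
\[
\langle\nabla\Phi(x),x-x^*\rangle\ge\Delta(x)+t^2/(8\kappa^2).
\]
We have $\|\widehat\nabla\Phi(x)\|^2\le3(t^2+4\kappa^2G^2+e^2)$ and $\alpha\le1/(12\kappa^2)$. Therefore
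\[
\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2\alpha\Delta(x_k)+4\alpha er+3\alpha^2(4\kappa^2G^2+e^2).
\]
Summing over $k$ and using convexity and $e^2\le\epsilon'$, we get
\[
\Delta(\hat x)\le\frac{r^2}{2\alpha K}+2er+6\alpha\kappa^2G^2+\frac32\alpha e^2\le\epsilon'.
\]
The number of iterations is $K=O(\kappa^2/\mu+\kappa^2G^2/(\mu^2r^2))$.

\step{Step 3: The cost of a hypergradient.} Every $x\in\mathcal X$ has $\|x-x^*\|\le2B$, so $\|y^*(x)\|\le4\kappa B$ and $N(x)\le G+4\kappa B$. Evaluating $\nabla_xf+P\nabla_yf$ at $(x,y)$ instead of $Z(x)$ causes an error of at most $(2\kappa+2\rho\kappa^2N(x))\|y-y^*(x)\|$.

Nesterov's method \cite{Nes} reduces the distance to the minimizer of a function with condition number $\kappa$ by a factor $M$ in $O(\sqrt\kappa\log(\kappa M))$ steps. Applied to $g(x,\cdot)$, it makes the above error at most $e/2$ with $\widetilde O(\sqrt\kappa)$ queries. With as many further queries, it solves $\nabla_y^2g(x,y)y'=\nabla_yf(x,y)$ to within $e/2$. One Jacobian-vector product then gives an estimate with error at most $e$. Multiplying this cost by the smaller iteration count from Steps 1 and 2 proves the theorem.\qed

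\end{document}
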